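# How Much Can Potential Outcome Imputation Help Without Hurting? Sharp Rates for Least-Squares CATE Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing potential outcomes are sometimes imputed before a model for the Conditional Average Treatment Effect (CATE) is chosen. We determine how much such a model-agnostic step can be guaranteed to help correctly specified least-squares learners with $p$ features per arm and bounded leverage. We assume arm densities on $[0,1]^d$ bounded above and below, nondegenerate sub-exponential noise, and $p$ between a constant and $n/\log^2 n$. Suppose that no learner's risk may grow by more than a factor $1+\varepsilon$ when the outcome functions are $r$-Hölder. Then the largest relative risk reduction that can be guaranteed for $s$-Hölder outcome functions, $s\ge r>0$, has order
$$\min\Big\{1,\ \frac{p^{1+2s/d}}{n},\ \frac p\rho+\sqrt{\frac{\varepsilon p}{\rho}}\Big\},\qquad \rho=n^{d/(d+4r)}.$$
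A randomly thinned local polynomial imputation, tuned to $p$ but not to the features, attains this order, including at $\varepsilon=0$. We also show that, for $p\le n^{1-2r/d}$, every rule that imputes nearly all missing outcomes multiplies the risk of some such learner by at least a constant times $(n^{1-2r/d}/p)^{d/(d+2r)}$.

## 1 Introduction

In an observational study the treated and control groups have different covariate distributions, which complicates CATE estimation. Aloui, Dong, Le and Tarokh (2025) address this by preprocessing. Their methods, POLO and COCOA, impute counterfactual outcomes for selected individuals by local regression and pass the enlarged dataset to an arbitrary learner. They bound the learner's error in terms of its training loss, the remaining imbalance and the imputation error. They also argue that eventually almost everyone is imputed, so that the data approach a randomized trial, and they state informally that their selection step prevents any loss of performance.

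Their bounds do not compare a learner trained on the augmented data with the same learner trained on the original data. We study that comparison: *how much improvement can an imputation rule guarantee if it does not know the learner and must not hurt it?*

The main obstacle is that the learner may see a signal that the imputation rule cannot detect. Imputation can reduce variance by shrinking the fit towards a smooth function. A weak, rapidly oscillating signal looks like noise to the rule, but a learner with the right features estimates it accurately, and shrinkage biases that learner.

For correctly specified least-squares learners, under the assumptions of Section 2, we prove three things.

- **A limit on every rule.** We bound the improvement compatible with any given tolerance for harm (Section 3). The bound allows arbitrary selection and imputation procedures, and it holds even if the covariate law and propensity score are known.
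- **A matching rule.** Local polynomial imputation on a random subset of data-dependent size attains the bound up to constants (Section 4). At zero tolerance it never increases the risk, with no remainder term.
- **A cost of full balance.** For Lipschitz outcome functions, $d\ge3$ and fixed $p$, imputing nearly everyone multiplies some learner's risk by at least a constant times $n^{(d-2)/(d+2)}$. Near-complete imputation and a guarantee against degradation are therefore incompatible.

**Related Works.** That added data can act like James–Stein shrinkage (James and Stein, 1961) is known. Chen, Owen and Shi (2015) use a second sample to dominate least squares. Jain, Montanari and Sasoglu (2024) trace the benefit of surrogate data to Stein's phenomenon. Huang et al. (2020) regularize with synthetic responses from a simpler model. These are the closest positive results, and in each the weight of the added data is set for a given downstream model. Brown (1975) studies improvement under several losses at once.

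Mismatch between imputer and analyst is the subject of Meng (1994) and Blocker and Meng (2013). Bashari et al. (2025) and Dale, Rodu and Baiocchi (2026) give limits on the use of synthetic data for risk control and likelihood inference. We know of no earlier rate for the trade-off between gain and harm when the learner is unknown.

We borrow three techniques. Random-sign priors come from nonparametric testing (Ingster, 1987), where $\rho/n$ is the squared detection radius. Estimating a pilot fit's error by a U-statistic on held-out data follows Robins and van der Vaart (2006), whose adaptive confidence sets also have a threshold at $s=2r$. Proposition 3.2 is a routine use of the van Trees inequality (Gill and Levit, 1995). The new arguments are those for Propositions 3.3, 3.4 and 4.1.

## 2 Theoretical Background

We observe $n$ independent copies $O_i=(X_i,T_i,Y_i)$ of $(X,T,Y)\in[0,1]^d\times\{0,1\}\times\mathbb R$. Write $Y=f_T(X)+\eta$ with $\mathbb E[\eta\mid X,T]=0$. Under unconfoundedness the CATE is $\tau=f_1-f_0$. The *design* is the joint density $q_t(x)$ of $(X,T)$, and the error of an estimate is
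$$\varepsilon_{\rm PEHE}(\hat\tau)=\int(\hat\tau-\tau)^2(q_0+q_1)\,dx .$$

Fix $0<r\le s$ and $\kappa\ge8$. Let $\mathcal H^r$ be the unit Hölder ball: derivatives of order at most $\lceil r\rceil-1$ are bounded by 1, and those of the highest order are Hölder with exponent $r-\lceil r\rceil+1$ and constant 1.

**Definition 2.1 (Laws).** $\mathcal P_r$ is the set of laws with $f_0,f_1\in\mathcal H^r$ and
$$\kappa^{-1}\le q_t\le\kappa,\qquad \mathbb E[\eta^2\mid X,T]\ge\tfrac12,\qquad \mathbb E[e^{|\eta|}\mid X,T]\le5 .$$
This allows standard Gaussian noise, and outcomes in $\{-1,1\}$ with $|f_t|\le1/2$.

**Definition 2.2 (Learners).** A learner is a pair $\phi=(\phi_0,\phi_1)$ of feature maps $\phi_t:[0,1]^d\to\mathbb R^p$ with $\int\phi_t\phi_t^\top dx=I$ and $|\phi_t(x)|^2\le\kappa p$. It fits least squares in each arm and returns the difference of the fits. To keep expectations finite, it fits zero in an arm whose training matrix $\sum\phi_t(X_i)\phi_t(X_i)^\top$ has an eigenvalue below 1. It is *correct* for $P$ if each $f_t$ is a linear combination of the coordinates of $\phi_t$.

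**Definition 2.3 (Imputation rules).** A rule $\mathcal A$ is a possibly randomized map from the data to a set $S\subseteq[n]$ and real values $(\hat Y_i)_{i\in S}$. The rows $(X_i,1-T_i,\hat Y_i)$, $i\in S$, are appended to the data. The rule may depend on $n,p,d,r,s,\kappa$ and the tolerance $\varepsilon$ below, but not on $\phi$.

POLO and COCOA have this form. Let $\mathcal R_{\mathcal A}(P,\phi)$ and $\mathcal R_\varnothing(P,\phi)$ be the expected $\varepsilon_{\rm PEHE}$ with and without augmentation, and put $\operatorname{Gain}_{\mathcal A}=1-\mathcal R_{\mathcal A}/\mathcal R_\varnothing$.

**Definition 2.4 (Harm and guaranteed gain).** A rule is *$\varepsilon$-harmless* if $\mathcal R_{\mathcal A}\le(1+\varepsilon)\mathcal R_\varnothing$ for every $P\in\mathcal P_r$ and every correct learner. The best guaranteed gain is
$$\Gamma_\varepsilon=\sup_{\mathcal A\ \varepsilon\text{-harmless}}\ \ \inf_{P\in\mathcal P_s,\ \phi\text{ correct}}\operatorname{Gain}_{\mathcal A}(P,\phi).$$

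Thus $s$ is the smoothness under which the rule should help, and $r$ is the smoothness under which it must be safe.

**Notation.** Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,r,s,\kappa$. Throughout, $n$ exceeds such a constant, $1\le p\le n/\log^2n$, and $\rho=n^{d/(d+4r)}$. Every correct learner has $\mathcal R_\varnothing\asymp p/n$ (Appendix A.1).

## 3 Understanding the Limits of Data Augmentation

**Theorem 3.1 (Gain–Harm Trade-off).** There is a constant $p_0$ such that, for $p_0\le p\le n/\log^2n$ and every $\varepsilon\ge0$,
$$\Gamma_\varepsilon\asymp\min\Big\{1,\ \underbrace{\frac{p^{1+2s/d}}n}_{\text{(I)}},\ \underbrace{\frac p\rho+\sqrt{\frac{\varepsilon p}\rho}}_{\text{(II)}}\Big\}.$$

The next two propositions show that no rule does better, and Section 4 gives a rule that does as well. All three propositions of this section hold for every $p\ge1$ in our range and for *each fixed design*, which the rule may know.

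**Proposition 3.2 (Efficiency Limit).** For every rule there are $P\in\mathcal P_s$ and a correct learner with $\operatorname{Gain}_{\mathcal A}(P,\phi)\lesssim p^{1+2s/d}/n$.

**Proposition 3.3 (Price of Harmlessness).** Let $P^0$ be the law under which $Y$ is a fair sign independent of $(X,T)$, so that every learner is correct. For every $\varepsilon$-harmless rule there is a learner with
$$\operatorname{Gain}_{\mathcal A}(P^0,\phi)\lesssim \frac p\rho+\sqrt{\frac{\varepsilon p}\rho}.$$

**Interpretation.** Term (I) reflects the near-efficiency of least squares with few features. Term (II) comes from not knowing the learner. Shrinking by a fraction $\delta$ saves variance of order $\delta p/n$. An undetectable signal of squared size $\rho/n$ turns the same shrinkage into a squared bias of order $\delta^2\rho/n$. Harmlessness then requires $\delta^2\rho\lesssim(\delta+\varepsilon)p$. The proof shows that no rule, however nonlinear, escapes this constraint.

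If $s\le2r$, term (II) never changes the order, so harmlessness costs only a constant factor. If $s>2r$, it can cost a power of $n$. For example, with $d=4$, $r=1$ and $s=4$:

| Number of features | Order of $\Gamma_0$ |
|---|---|
| $p_0\le p\le n^{1/4}$ | $p^3/n$ |
| $n^{1/4}\le p\le n^{1/2}$ | $p/\sqrt n$ |
| $n^{1/2}\le p\le n/\log^2n$ | $1$ |

Here a constant gain is possible at $p\asymp n^{1/3}$, but only by accepting $\varepsilon\gtrsim n^{1/6}$.

We next consider rules that approach a randomized trial by imputing nearly everyone.

**Proposition 3.4 (Price of Balance).** Let $2r<d$ and $p\le n^{1-2r/d}$. Suppose that $\mathbb E|S|\ge(1-\frac1{4\kappa})n$ under every law in $\mathcal P_r$ with the given design. Then some such law and some correct learner satisfy
$$\mathcal R_{\mathcal A}\gtrsim\Big(\frac p{n^2}\Big)^{\frac{2r}{d+2r}},\qquad\text{and hence}\qquad \frac{\mathcal R_{\mathcal A}}{\mathcal R_\varnothing}\gtrsim\Big(\frac{n^{1-2r/d}}p\Big)^{\frac d{d+2r}}.$$

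**Remark 3.5.** POLO with a fixed positive Euclidean radius and a fixed required number of neighbors satisfies this hypothesis for large $n$, because every ball of that radius has probability bounded below in each arm. No choice of local regressor avoids the conclusion. This is a worst-case statement over laws and learners. It does not conflict with the improvements that Aloui et al. observe on benchmarks.

## 4 Thinned Imputation from Local Regression

### 4.1 Algorithm

**Overview.** The rule fits a local polynomial in each arm and measures how much signal remains in the residuals. The more remains, the fewer outcomes it imputes.

For $N$ a power of $2^d$, partition $[0,1]^d$ into $N$ equal cubes. Let $\mathcal U_N$ be the space of piecewise polynomials of degree at most $\lceil s\rceil-1$. Let $e_N(x)$ list an orthonormal basis of $\mathcal U_N$ in $L^2(dx)$, with each element supported on one cube. Put
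$$R=p+np^{-2s/d}+\rho .$$
Let $K$ be the largest power of $2^d$ not exceeding $\alpha p$, where $\alpha$ is a small constant. Let $M$ be the smallest power of $2^d$ that is at least $\max(p,\rho^2)$. Let $I_1$ be the first $\lfloor n/2\rfloor$ individuals and $I_2$ the remaining $n_2$.

Given a level $w_*\in(0,1]$, perform these steps for each arm $t$.

1. **Local regression.** Let $g_t$ minimize $\sum_{i\in I_1,\,T_i=t}(Y_i-g(X_i))^2$ over $\mathcal G=\{g\in\mathcal U_K:\sup|g|\le2\}$.
2. **Residual check.** Compute
$$Q_t=\frac1{n_2-1}\sum_{\substack{i\ne j\in I_2\\T_i=T_j=t}}(Y_i-g_t(X_i))(Y_j-g_t(X_j))\,e_M(X_i)^\top e_M(X_j).$$
3. **Thinning.** Select each individual with $T_i=1-t$ independently with probability
$$w_t=\frac{w_*R}{\sqrt{R^2+Q_t^2}},$$
and impute $\hat Y_i=g_t(X_i)$ for those selected.

The rule uses neither the design nor the noise variance.

### 4.2 Theoretical Analysis

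Let $\bar g_t$ minimize $\int(g-f_t)^2q_t$ over $\mathcal G$, and define
$$\Lambda_t=n\int(\bar g_t-f_t)^2dx,\qquad \bar w_t=\frac{w_*R}{R+\Lambda_t}.$$

**Proposition 4.1 (Risk Comparison).** There are positive constants $\alpha,p_0,c,C$ such that the following holds. If $p\ge p_0$, $1/R\le w_*\le1$, $P\in\mathcal P_r\cup\mathcal P_s$ and $\phi$ is correct, then
$$\mathcal R_{\mathcal A}-\mathcal R_\varnothing\le\frac pn\sum_{t=0}^1\Big\{-c\,\bar w_t+C\,\bar w_t^2\Big(1+\frac{\Lambda_t}p\Big)\Big\}.\tag{1}$$

**Proposition 4.2 (Optimal Gain).** For a small enough constant $c_1$ and $p$ above a constant, the choice
$$w_*=c_1\min\Big\{\frac p{p+np^{-2s/d}},\ \frac pR+\sqrt{\frac{\varepsilon p}R}\Big\}$$
gives an $\varepsilon$-harmless rule. Its gain is $\gtrsim w_*$ for every $P\in\mathcal P_s$ and every correct learner.

**Remark 4.3.** The learner reuses the outcomes that determine $g_t$ and $w_t$, so its error is correlated with the amount of imputation. The smooth dependence of $w_t$ on $Q_t$ is what lets us control this correlation.

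## 5 Conclusion

For correctly specified least-squares learners under the assumptions of Section 2, we found the order of the largest improvement that model-agnostic imputation can guarantee at each tolerance for harm. A thinned local regression attains it, whereas imputing nearly everyone can cost a power of $n$. The impossibility results extend to any larger family of learners. The positive result is not claimed for misspecified or nonlinear learners, and we have not optimized its constants or evaluated it empirically.

## A Proofs of the Theoretical Results

### A.1 Standard tools

We write $\|\cdot\|$ for the norm of $L^2(dx)$ and $|\cdot|$ for Euclidean and operator norms. For random $\xi$, put $\|\xi\|_k=(\mathbb E|\xi|^k)^{1/k}$. Constants may depend on $k$; only finitely many values, determined by $d$ and $r$, are used. Let $\mathbb P_n$ be the sample average and $1_t=1\{T=t\}$. We call $(X_i,T_i)_{i\le n}$ the *layout*.

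**(T1) Marcinkiewicz–Zygmund and Rosenthal.** Let $k\ge2$. Centered i.i.d. vectors of any dimension satisfy $\|\sum_{i\le n}\xi_i\|_k\lesssim\sqrt n\|\xi_1\|_k$. Centered i.i.d. scalars satisfy $\|\sum_{i\le n}\xi_i\|_k\lesssim\sqrt n\|\xi_1\|_2+n^{1/k}\|\xi_1\|_k$.

**(T2) Matrix Bernstein** (Tropp, 2012). Suppose $\xi$ has dimension $\lesssim p$, $|\xi|^2\lesssim p$ and $|\mathbb E\xi\xi^\top|\lesssim1$. Then $|(\mathbb P_n-\mathbb E)\xi\xi^\top|$ exceeds $x$ with probability at most $Cp\exp(-cn\min(x,x^2)/p)$. In our range of $p$, its $L^2$ norm is therefore $\lesssim\sqrt{p\log(2p)/n}$, and it exceeds a fixed constant with probability smaller than any power of $1/n$.

**(T3) U-statistics** (Giné, Latała and Zinn, 2000, Proposition 2.1, (2.18) and Section 2.5). If $\Psi$ is symmetric, $\mathbb E\Psi(o,O)=0$ for all $o$, and $k\ge2$, then
$$\mathbb E\Big|\sum_{i\ne j}\Psi(O_i,O_j)\Big|^k\lesssim(n^2\mathbb E\Psi^2)^{k/2}+n\,\mathbb E\big(n\mathbb E[\Psi^2\mid O_1]\big)^{k/2}+n^2\mathbb E|\Psi|^k .$$

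**(T4) Van Trees** (Gill and Levit, 1995). In a Gaussian shift model with Fisher information $W$, every estimator has Bayes squared error at least $1/(W+\pi^2/a^2)$ under the prior density $a^{-1}\cos^2(\pi\theta/2a)$ on $[-a,a]$.

**Rare events.** By the safeguard in Definition 2.2, $\varepsilon_{\rm PEHE}$ is at most a constant times one plus the sum of squared training outcomes. With no imputations, or with bounded ones, an event of probability $O(n^{-10})$ therefore contributes $O(n^{-4})$ to the risk.

**The unaugmented risk.** For arm $t$, let $\zeta=\mathbb P_n[1_t\eta\phi_t]$ and $\hat G=\mathbb P_n[1_t\phi_t\phi_t^\top]$. The noise assumptions and (T1) give $\|\zeta\|_2\asymp\|\zeta\|_4\asymp\sqrt{p/n}$. By Hölder's inequality,
$$\|\zeta\|_1\asymp\|\zeta\|_4\asymp\sqrt{p/n}.\tag{2}$$
Outside a rare event, $\hat G$ has eigenvalues $\asymp1$ by (T2), and the coefficient error is $\hat G^{-1}\zeta$. Given the layout, the errors of the two arms are independent and centered. Hence $\mathcal R_\varnothing\asymp p/n$.

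### A.2 A family of learners

Fix a smooth $\psi$ supported inside the unit cube, with $0\le\psi\le1$ and $\int\psi^2\ge1/2$. In Sections A.2–A.5, $M\ge2p$ is a $d$-th power of an integer, chosen separately in each proof. Divide the cube into $M$ equal *cells*, and let $\psi_j$ be the copy of $\psi$ rescaled to cell $j$, with the same height.

Group the cells into $2p$ *blocks*, each with between $M/(4p)$ and $M/p$ cells. Assign $p$ blocks to each arm, and let $t(k)$ be the arm of block $k$. For $\sigma\in\{-1,1\}^M$ put
$$F_k=\sum_{j\in k}\sigma_j\psi_j .$$
The learner $\phi^\sigma$ uses the features $F_k/\|F_k\|$ with $t(k)=t$ in arm $t$. They satisfy Definition 2.2 because their supports are disjoint and $\|F_k\|^2\ge1/(8p)$. This learner is correct for $f_t=\sum_{t(k)=t}\theta_kF_k$. By scaling, these functions lie in $\mathcal H^r$ if $\max_k|\theta_k|\le cM^{-r/d}$, and likewise with $s$ in place of $r$.

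Put $v_i=\sum_j\psi_j(X_i)\in[0,1]$. Call an individual in block $k$ *active* if $T_i=t(k)$. Only factual rows of active individuals and imputed rows of inactive individuals affect the fit. Let $W_k$ be the sum of $v_i^2$ over the active individuals of block $k$, and let $\tilde W_k$ also include its imputed inactive individuals.

Let $\mathcal E_0$ be the event that every block has $W_k\ge cn/p$ and at most $Cn/p$ individuals. Chernoff's bound gives $\Pr(\mathcal E_0^c)\le n^{-10}$. On $\mathcal E_0$ the safeguard is not triggered, and the fitted coefficient of $F_k$ is
$$\tilde\theta_k=\sum_{j\in k}\sigma_ju_j,\qquad u_j=\frac1{\tilde W_k}\Big(\sum_{i\in j\text{ active}}v_iY_i+\sum_{i\in j\cap S\text{ inactive}}v_i\hat Y_i\Big).$$
The $u_j$ are functions of the data and the rule's output only. Moreover,
$$\varepsilon_{\rm PEHE}=\sum_k\gamma_k(\tilde\theta_k-\theta_k)^2,\qquad\gamma_k=\int F_k^2(q_0+q_1)\asymp\frac1p.\tag{3}$$

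**Binary laws.** For $0<a\le1/2$, let $P^\sigma$ have $Y\in\{-1,1\}$ and $\theta_k=a$ for all $k$. Draw $\sigma$ uniformly and use the learner $\phi^\sigma$. Let $\mathbb E_0$ and $\mathbb E_1$ be expectations given the layout, when the data come from $P^0$ and $P^\sigma$ respectively. Define
$$L_j^\pm=\prod_{i\in j\text{ active}}(1\pm av_iY_i),\qquad L_j=\frac{L_j^++L_j^-}2,\qquad m_j=\frac{L_j^+-L_j^-}{2L_j},\qquad z_j=\frac{m_j^2}{1-m_j^2}.$$
The likelihood ratio of the data and the rule's output is $L=\prod_jL_j$. Given the data and output, the signs are independent, with means $0$ under $\mathbb E_0$ and $m_j$ under $\mathbb E_1$. The conditional expectations of $(\tilde\theta_k-\theta_k)^2$ are therefore, respectively,
$$\ell_{0k}=\sum_{j\in k}u_j^2,\qquad\ell_{1k}=\Big(\sum_{j\in k}m_ju_j-a\Big)^2+\sum_{j\in k}(1-m_j^2)u_j^2.\tag{4}$$

Let $N_j$ count all individuals in cell $j$. Call the cell *crowded* if $N_j\ge2$, and *lone* if it holds exactly one individual, who is active. Cells of neither kind have $m_j=0$. Cells that are not crowded have $L_j=1$. In a lone cell, the rule controls $u_j$ only through $\tilde W_k$:
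$$m_j=av_iY_i,\qquad u_j=\frac{m_j}{a\tilde W_k}.\tag{5}$$

**Lemma A.1.** For every cell,
$$\max(\mathbb E_0z_j,\mathbb E_1z_j)\le a^2\sum_{i\in j\text{ active}}v_i^2+Ca^4N_j^2e^{6a^2N_j},\qquad\mathbb E_0[1/L_j]\le e^{Ca^4N_j^2}.$$

*Proof.* Put $x_i=av_i$, with sums and products over the active individuals of the cell. Since $4z_j=L_j^+/L_j^-+L_j^-/L_j^+-2$, independence gives
$$\mathbb E_0z_j=\frac12\Big(\prod_i\frac{1+x_i^2}{1-x_i^2}-1\Big),\qquad\mathbb E_1z_j=\frac14\Big(\prod_i\frac{1+3x_i^2}{1-x_i^2}-1\Big).$$
Both are at most $(e^{4y}-1)/4\le y+2y^2e^{4y}$, where $y=\sum x_i^2/(1-x_i^2)$. The first claim follows from $y\le\sum x_i^2+\frac43a^4N_j$ and $y\le\frac43a^2N_j$.

Next, $L_j=\prod(1-x_i^2)^{1/2}\cosh\xi$ with $\xi=\sum Y_i\operatorname{artanh}x_i$. We have $1/\cosh\xi\le1-\xi^2/2+\xi^4/4$, $\mathbb E_0\xi^2\ge\sum x_i^2$ and $\mathbb E_0\xi^4\lesssim a^4N_j^2$. Thus
$$\mathbb E_0[1/\cosh\xi]\le\exp\Big(-\tfrac12\sum x_i^2+Ca^4N_j^2\Big).$$
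Multiplying by $\prod(1-x_i^2)^{-1/2}\le\exp(\frac12\sum x_i^2+a^4N_j)$ finishes the proof. ∎

### A.3 Proof of Proposition 3.2

Take the smallest admissible $M$, all signs $+1$, standard Gaussian noise, and $a=cp^{-s/d}$. Draw the $\theta_k$ independently from the prior in (T4). Given a layout in $\mathcal E_0$, the unaugmented squared error for $\theta_k$ has mean $1/W_k$. Applying (T4) conditionally on the other coefficients, the augmented squared error has Bayes mean at least
$$\frac1{W_k+\pi^2/a^2}\ge\frac1{W_k}\Big(1-\frac{Cp}{na^2}\Big).$$
Let $V=\mathbb E[1_{\mathcal E_0}\sum_k\gamma_k/W_k]\asymp p/n$. If the gain is at least $\delta\ge0$ for every $\theta$, then (3) gives
$$(1-\delta)(V+Cn^{-4})\ge\Big(1-\frac{Cp}{na^2}\Big)V.$$
Hence $\delta\lesssim p^{1+2s/d}/n$. ∎

### A.4 Proof of Proposition 3.3

Gains never exceed 1, so assume $p\le\rho$. Let $M$ be the smallest $d$-th power that is at least $\rho^2$, and let $a=c\rho^{-2r/d}$. Then $P^\sigma\in\mathcal P_r$ and $na^2\asymp\rho$.

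**Step 1: crowded cells.** Let $\Omega=\sum_{j\text{ crowded}}N_j^2$. We claim that $\mathcal E_1=\mathcal E_0\cap\{a^4\Omega\le C\}$ has probability $1-O(n^{-10})$.

Let $\nu_i$ count the earlier individuals in the cell of individual $i$, so that $\Omega\le4\sum\nu_i$. With probability $1-O(n^{-10})$, all $N_j$ are at most $b=C(n/M+\log n)$. Given the past, $\nu_i$ has mean at most $2\kappa n/M$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_i\frac{\min(\nu_i,b)}b\Big)\le\exp\Big(\frac{4\kappa n^2}{Mb}\Big).$$
Markov's inequality gives $\Omega\lesssim n^2/M+b\log n$ with the required probability. The claim follows because $a^4\asymp\rho^2/n^2$ is a negative power of $n$.

**Step 2: a pointwise bound.** Fix a layout in $\mathcal E_1$, a block $k$ and $\lambda\ge1$. Write $W=W_k$, and let $\bar v=W^{-1}\sum v_i^4$, summed over the block's active individuals. The unaugmented mean squared errors are $1/W$ under $P^0$ and $(1-a^2\bar v)/W$ under $P^\sigma$, for every $\sigma$. Put
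$$D=\lambda+L(1-a^2\bar v),\qquad D_j=\lambda+L(1-m_j^2),\qquad y=\sum_{j\in k}m_ju_j .$$
By (4),
$$\lambda\ell_{0k}+L\ell_{1k}=\sum_{j\in k}D_ju_j^2+L(y-a)^2 .$$

Let $J$ be the set of lone cells of the block, and define $W_J,\bar v_J,D_J$ like $W,\bar v,D$ using only these cells. If $W_J=0$, they contribute nothing to $y$. Otherwise (5) gives
$$\Big(\sum_{j\in J}m_ju_j\Big)^2=\frac{a^2W_J}{D_J}\sum_{j\in J}D_ju_j^2 .$$
Since $|\bar v-\bar v_J|\le(W-W_J)/W\le\Omega/W$ and $D_J\ge3L/4$,
$$\frac{a^2W_J}{D_J}\le\frac{a^2W_J+2a^4\Omega}D .$$
For crowded cells, $D_j\ge D(1-m_j^2)$, so $m_j^2/D_j\le z_j/D$. Cauchy–Schwarz now yields
$$y^2\le\frac\Theta D\sum_{j\in k}D_ju_j^2,\qquad\Theta=a^2W_J+2a^4\Omega+\sum_{j\in k\text{ crowded}}z_j .$$
Minimizing over $y$ gives a bound valid for every output of the rule:
$$\lambda\ell_{0k}+L\ell_{1k}\ge\frac{a^2D}{\Theta+D/L}.\tag{6}$$

**Step 3: averaging.** Let $\bar D=\mathbb E_0D=\lambda+1-a^2\bar v$. On $\mathcal E_1$, crowded cells have $a^2N_j\le C$. Lemma A.1 therefore gives $\mathbb E_0\Theta,\mathbb E_1\Theta\le a^2W+C$ and $\mathbb E_0[1/L]\le C$. Consequently,
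$$\mathbb E_0[D\Theta]\le\bar D(a^2W+C),\qquad\mathbb E_0[D^2/L]\le C(1+\lambda)\bar D .$$
Apply Cauchy–Schwarz to (6) and use $a^2W\gtrsim\rho/p$:
$$\lambda\mathbb E_0\ell_{0k}+\mathbb E_1\ell_{1k}\ge\frac{a^2\bar D^2}{\mathbb E_0[D\Theta+D^2/L]}\ge\frac{\bar D}W\Big(1-C(1+\lambda)\frac p\rho\Big).\tag{7}$$

Let $V_0$ and $V_1$ be the contributions of $\mathcal E_1$ to the unaugmented risks under $P^0$ and $P^\sigma$. They do not depend on $\sigma$, and $V_1\le V_0\asymp p/n$. Suppose that $\operatorname{Gain}_{\mathcal A}(P^0,\phi^\sigma)\ge\delta\ge0$ for all $\sigma$. Multiply (7) by $\gamma_k$, sum over blocks and integrate over $\mathcal E_1$. Harmlessness at each $(P^\sigma,\phi^\sigma)$ gives
$$\lambda(1-\delta)(V_0+Cn^{-4})+(1+\varepsilon)(V_1+Cn^{-4})\ge(\lambda V_0+V_1)\Big(1-C(1+\lambda)\frac p\rho\Big).$$
Thus $\delta\lesssim\varepsilon/\lambda+\lambda p/\rho$. Take $\lambda=1+\sqrt{\varepsilon\rho/p}$. ∎

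### A.5 Proof of Proposition 3.4

Let $M$ be the smallest $d$-th power that is at least $(n^2/p)^{d/(d+2r)}$, and let $a=cM^{-r/d}$. Then $M\ge n$ and $a^2n^2/M\lesssim p$. In this proof, $\mathbb E$ averages $\mathbb E_1$ over the layout.

On $\mathcal E_0$, put $\delta_k=1-W_k/\tilde W_k$. By (5), the lone cells contribute at most $a(1-\delta_k)$ to $\sum_{j\in k}m_ju_j$. Let $Z_k=\sum_{j\in k\text{ crowded}}z_j$. The contribution $y$ of the crowded cells satisfies $y^2\le Z_k\sum_{j\in k}(1-m_j^2)u_j^2$. Minimizing (4) over $y$ gives $\ell_{1k}\ge a^2\delta_k^2/(1+Z_k)$. By (3) and Cauchy–Schwarz,
$$\max_\sigma\mathcal R_{\mathcal A}(P^\sigma,\phi^\sigma)\gtrsim\frac{a^2}p\cdot\frac{\big(\mathbb E[1_{\mathcal E_0}\sum_k\delta_k]\big)^2}{\mathbb E\sum_k(1+Z_k)}.\tag{8}$$

Each $N_j$ is binomial with mean at most $2\kappa n/M\le2\kappa$. Lemma A.1 gives
$$\mathbb E\sum_kZ_k\lesssim a^2\sum_j\mathbb E\big[N_j(N_j-1)e^{3N_j/2}\big]\lesssim\frac{a^2n^2}M\lesssim p .$$
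The sum of $v_i^2$ over inactive individuals has mean at least $n/(2\kappa)$. On average, at most $n/(4\kappa)$ individuals are not imputed. Hence $\mathbb E\sum_k(\tilde W_k-W_k)\ge n/(4\kappa)$. This sum never exceeds $n$, and $\tilde W_k\lesssim n/p$ on $\mathcal E_0$, so $\mathbb E[1_{\mathcal E_0}\sum_k\delta_k]\gtrsim p$.

The right side of (8) is therefore $\gtrsim a^2\asymp(p/n^2)^{2r/(d+2r)}$. ∎

### A.6 Proof of Proposition 4.1

We return to the notation of Section 4, fix an arm $t$, and drop its subscript where possible. Constants do not depend on $\alpha$ until we choose it at the end; we use only $1\le K\le p$. Note that $R\le3n$ and $M\lesssim R^2$.

Let $\Pi_N$ be the orthogonal projection onto $\mathcal U_N$. By scaling, $|e_N(x)|^2\lesssim N$ and $\Pi_N$ is bounded in the supremum norm. By Taylor's theorem, $f$ is uniformly within $CN^{-r/d}$ of $\mathcal U_N$, and within $CN^{-s/d}$ if $f\in\mathcal H^s$. For $h=\bar g-f$, it follows that
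$$\|h\|\lesssim K^{-r/d},\qquad\text{and}\qquad\|h\|\lesssim K^{-s/d}\ \text{ if }f\in\mathcal H^s.\tag{9}$$
Indeed, either the approximant belongs to $\mathcal G$, or its error exceeds 1 and (9) is trivial.

**Lemma A.2.** For each $k\ge2$, $\big\|\,\|g-\bar g\|\,\big\|_k\lesssim\sqrt{K/n}$.

*Proof.* Let $\mathbb P_{I_1}$ average over $I_1$. The optimality conditions for $g$ and $\bar g$ on the convex set $\mathcal G$ give
$$\mathbb P_{I_1}[1_t(g-\bar g)^2]\le(\mathbb P_{I_1}-\mathbb E)[1_t(Y-\bar g)(g-\bar g)]\le\|g-\bar g\|\cdot\big|(\mathbb P_{I_1}-\mathbb E)[1_t(Y-\bar g)e_K]\big|,$$
where $\mathbb E$ treats $g$ as fixed. By (T2), the left side is $\gtrsim\|g-\bar g\|^2$ except with probability smaller than any power of $1/n$. Apply (T1) to the last factor, and use $\|g-\bar g\|\le4$ on the exceptional event. ∎

**Lemma A.3.** We have $\|w\|_k\lesssim\bar w$ for each $k$, and $\mathbb E[1/w]\lesssim1/\bar w$. For every deterministic unit vector $v$,
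$$|\mathbb E[w\,v^\top\zeta]|\lesssim\bar w\sqrt{\frac p{n(R+\Lambda)}}.\tag{10}$$

*Proof.* **Step 1: the degenerate part of $Q$.** For fixed $g\in\mathcal G$, let $A^g(O)=1_t(Y-g(X))e_M(X)$. Its mean $\bar A^g$ is the coefficient vector of the bounded function $\Pi_M((f-g)q_t)$. Its centered version $\tilde A^g$ has covariance $\preceq CI$.

The kernel $\Psi^g(o,o')=\langle\tilde A^g(o),\tilde A^g(o')\rangle$ satisfies
$$|\Psi^g(o,o')|\lesssim(1+|y|)(1+|y'|)\big(1+M\,1\{x,x'\text{ share a cube}\}\big).$$
Therefore, for $k\ge2$,
$$\mathbb E|\Psi^g(o,O)|^k\lesssim(1+|y|)^kM^{k-1}.\tag{11}$$
Put $U^g=(n_2-1)^{-1}\sum_{i\ne j\in I_2}\Psi^g(O_i,O_j)$. By (T3), (11) and $M\lesssim n^2$, we have $\|U^g\|_k\lesssim\sqrt M\lesssim R$.

**Step 2: the center of $Q$.** Let $\mu=n_2|\bar A^{\bar g}|^2=n_2\|\Pi_M(hq_t)\|^2$, so that $\mu\lesssim\Lambda$. Conversely,
$$\kappa^{-1}\|h\|^2\le\langle hq_t,h\rangle\le\|h\|\big(\|\Pi_M(hq_t)\|+\kappa\|h-\Pi_Mh\|\big).$$
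Since $\bar g\in\mathcal U_M$, we have $n\|h-\Pi_Mh\|^2\lesssim nM^{-2r/d}\le\rho$. Hence
$$B:=R+\mu\asymp R+\Lambda .$$

**Step 3: fluctuations of $Q$.** Let $g$ again be the fitted function, which is independent of the observations in $I_2$. Expanding the inner products gives $Q=\mu+U+\Xi$, where $U=U^{\bar g}$ and
$$\Xi=\big(n_2|\bar A^g|^2-\mu\big)+2\sum_{i\in I_2}\langle\bar A^g,\tilde A^g(O_i)\rangle+(U^g-U^{\bar g}).$$
We bound the three terms conditionally on $g$ and then use Lemma A.2.

- Since $|\bar A^g-\bar A^{\bar g}|\le\kappa\|g-\bar g\|$, the first has $L^k$ norm $\lesssim\sqrt{\mu K}+K$.
- Each summand of the second has conditional $k$-th absolute moment $\lesssim|\bar A^g|^2$, because $\Pi_M((f-g)q_t)$ is bounded. By (T1), the sum has conditional $L^k$ norm $\lesssim1+\sqrt n|\bar A^g|$, and hence $L^k$ norm $\lesssim\sqrt\mu+\sqrt K$.
- The third has $L^k$ norm $\lesssim R$. By bilinearity and the covariance bound, its kernel has conditional second moment $\lesssim M\|g-\bar g\|^2$. Its $L^2$ norm is therefore $\lesssim\sqrt{MK/n}\lesssim\sqrt{RK}$.

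Thus
$$\|\Xi\|_2\lesssim\sqrt{pB},\qquad\|U\|_k+\|\Xi\|_k\lesssim\sqrt{RB}.\tag{12}$$

Let $\omega(x)=(R^2+x^2)^{-1/2}$. Then $1/\omega$ is 1-Lipschitz, $|\omega'|\le\omega^2$ and $|\omega''|\le2\omega^3$. Considering $|x|\le B/2$ and $|x|>B/2$ separately gives
$$\omega(\mu+x)\lesssim\frac1B\Big(1+\frac{x^2}{RB}\Big).\tag{13}$$
So $\omega(Q)$ and $\omega(\mu+U)$ have $L^k$ norms $\lesssim1/B$. Also $\mathbb E[1/\omega(Q)]\le B+\|U+\Xi\|_1\lesssim B$. Since $w=w_*R\,\omega(Q)$, the first two claims follow.

**Step 4: correlation with the learner's error.** Let $\ell(O)=1_t\eta\,v^\top\phi(X)$ and $N=n^{-1/2}\sum_i\ell(O_i)$. For (10), it suffices to show that $|\mathbb E[\omega(Q)N]|\lesssim\sqrt p\,B^{-3/2}$.

We have $\mathbb E\ell^2\lesssim1$ and $\mathbb E\ell^4\lesssim p$, so $\|N\|_4\lesssim1$. Also,
$$|\omega(Q)-\omega(\mu+U)|\le|\Xi|\,\omega(Q)\,\omega(\mu+U).$$
By (12) and Hölder's inequality with exponents $2,8,8,4$, replacing $Q$ by $\mu+U$ costs $O(\sqrt p\,B^{-3/2})$. The statistic $U$ depends only on $I_2$ and is symmetric. It therefore remains to prove
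$$|\mathbb E[\omega(\mu+U)\ell(O_n)]|\lesssim n^{-1/2}B^{-3/2}.\tag{14}$$

Write $U=U'+D$, where
$$D=\frac2{n_2-1}\sum_{j\in I_2\setminus\{n\}}\Psi^{\bar g}(O_n,O_j).$$
Since $U'=\mathbb E[U\mid O_1,\dots,O_{n-1}]$, both $U'$ and $D$ have $L^k$ norms $\lesssim R$. Expand $\omega$ to second order at $\mu+U'$.

The constant term contributes zero to (14), by independence. The linear term contributes
$$\mathbb E\Big[\omega'(\mu+U')\,\frac2{n_2-1}\sum_{j\in I_2\setminus\{n\}}\big\langle\mathbb E[\ell\tilde A^{\bar g}],\tilde A^{\bar g}(O_j)\big\rangle\Big].$$
The covariance bound gives $|\mathbb E[\ell\tilde A^{\bar g}]|\lesssim1$. By (13) and Cauchy–Schwarz, this contribution is $O(n^{-1/2}B^{-2})$.

For the remainder, fix $k\in(1,3/2]$ with $1-1/k\le2r/(d+4r)$, so that $n^{1-1/k}\le\sqrt{n/\rho}$. By (T1) and (11),
$$\mathbb E[|D|^{2k}\mid O_n]\lesssim(1+|Y_n|)^{2k}\big\{(M/n)^k+(M/n)^{2k-1}\big\}.$$
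Using $M/n\lesssim n$ and then $M\lesssim\max(p,\rho^2)$, we obtain
$$\|D^2\ell(O_n)\|_k\lesssim\frac Mn\,n^{1-1/k}\le\frac M{\sqrt{n\rho}}\lesssim n^{-1/2}B^{3/2}.$$
By (13), the value of $\omega''$ at the intermediate point has $L^{k/(k-1)}$ norm $\lesssim B^{-3}$. Hölder's inequality proves (14). ∎

**Completion of the proof.** Let $\hat G'=\mathbb P_n[1_{1-t}\phi\phi^\top]$. Let $G$ and $G'$ be the means of $\hat G$ and $\hat G'$, and put $\Sigma=G+G'$. Let $\mathcal E$ be the event that, for both arms, $\hat G$, $\hat G'$ and $\mathbb P_n[e_Ke_K^\top]$ are within a small constant of their means. It depends only on the layout. By (T2), its complement contributes $O(n^{-4})$ to either risk.

On $\mathcal E$, the unaugmented coefficient error is $Z=\hat G^{-1}\zeta$. Let $\chi_i$ indicate that individual $i$ is imputed into arm $t$. By the normal equations, augmentation changes the coefficients by
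$$\Delta=(\hat G+H)^{-1}y,\qquad H=\mathbb P_n[\chi\phi\phi^\top],\qquad y=\mathbb P_n[\chi\phi\,(g-f-\phi^\top Z)].$$
Given the layout, the vector $Z$ of one arm is centered and independent of the vector $\Delta$ of the other. Hence
$$\mathcal R_{\mathcal A}-\mathcal R_\varnothing\le\sum_t\mathbb E\big[1_{\mathcal E}(2Z^\top\Sigma\Delta+2\Delta^\top\Sigma\Delta)\big]+O(n^{-4}).$$

Put $z=\hat G^{-1}\Sigma Z$. Since $\Delta=\hat G^{-1}(y-H\Delta)$ and $|\Delta|\lesssim|y|$, the expression in parentheses is at most $2z^\top y+C|Hz|^2+C|y|^2$. For any function $u$ determined by the data, separating squared mean and variance gives, on $\mathcal E$,
$$\mathbb E\big[\,|\mathbb P_n[\chi\phi u]|^2\mid\text{data}\big]\lesssim(w^2+wp/n)\,\mathbb P_nu^2 .$$
Let $b=\mathbb P_n[1_{1-t}\phi(g-f)]$. After averaging over the selection, arm $t$ therefore contributes at most the expectation over $\mathcal E$ of
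$$-2w\,z^\top\hat G'Z+2w\,z^\top b+C\Big(w^2+\frac{wp}n\Big)\big(|\zeta|^2+\mathbb P_n(g-f)^2\big).\tag{15}$$

*First term.* We have $\Sigma G^{-1}G'=G'+G'G^{-1}G'\succeq I/\kappa$. Thus $z^\top\hat G'Z\gtrsim|\zeta|^2$ on $\mathcal E$. By Cauchy–Schwarz, (2) and Lemma A.3,
$$\mathbb E[1_{\mathcal E}w|\zeta|^2]\ge\frac{(\mathbb E[1_{\mathcal E}|\zeta|])^2}{\mathbb E[1/w]}\gtrsim\bar w\,\frac pn .$$

*Second term.* Let $b_0=\mathbb E[1_{1-t}\phi h]$ and $v=G^{-1}\Sigma G^{-1}b_0$. Both have length $\lesssim\|h\|=\sqrt{\Lambda/n}$. By (10),
$$|\mathbb E[1_{\mathcal E}w\,v^\top\zeta]|\lesssim\bar w\sqrt p/n+n^{-4}.$$
On $\mathcal E$,
$$|z^\top b-v^\top\zeta|\lesssim|\zeta|\big(|b-b_0|+|\hat G-G|\,\|h\|\big).$$
Write $b-b_0=(\mathbb P_n-\mathbb E)[1_{1-t}\phi h]+\mathbb P_n[1_{1-t}\phi(g-\bar g)]$. The first part has $L^2$ norm $\lesssim\sqrt{p/n}\,\|h\|$. The second has length $\lesssim\|g-\bar g\|$ on $\mathcal E$. By Hölder's inequality, (T2) and Lemmas A.2 and A.3, the second term of (15) contributes at most
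$$C\bar w\,\frac pn\Big(p^{-1/2}+\sqrt{\log(2p)}\,\|h\|+\sqrt{K/p}\Big)+O(n^{-4}).$$

*Third term.* On $\mathcal E$, $\mathbb P_n(g-f)^2\lesssim\mathbb P_nh^2+\|g-\bar g\|^2$. Since $h$ is bounded, $\|\mathbb P_nh^2\|_2\lesssim\|h\|^2+1/n$. By (2) and Lemmas A.2 and A.3, this term contributes at most
$$C\,\frac pn\Big\{\bar w^2\Big(1+\frac\Lambda p\Big)+\bar w\Big(\frac pn+\|h\|^2\Big)\Big\}.$$

By (9), the total coefficient of $\bar w\,p/n$ is at most
$$-c+C\Big(\sqrt\alpha+p^{-1/2}+\sqrt{\log(2p)}\,K^{-r/d}+\frac pn\Big).$$
Choose $\alpha$ small, then $p_0$ and $n$ large, so that this is at most $-c/2$. Finally, $w_*\ge1/R$ implies $\bar w\gtrsim1/n$, so the negative term absorbs the $O(n^{-4})$ remainders. This proves (1). ∎

### A.7 Proofs of Proposition 4.2 and Theorem 3.1

We have $c_1p/R\le w_*\le c_1$, so Proposition 4.1 applies once $p\ge\max(p_0,1/c_1)$.

*Harm.* Since $p\le R$, each summand in (1) is at most $\bar w_t(Cw_*R/p-c)$. If $\varepsilon\le p/R$, then $w_*R/p\le2c_1$, and the summand is negative for small $c_1$. Otherwise $w_*\le2c_1\sqrt{\varepsilon p/R}$, and the summand is at most $Cw_*^2R/p\le4Cc_1^2\varepsilon$. Since $\mathcal R_\varnothing\asymp p/n$, the rule is $\varepsilon$-harmless for small $c_1$.

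*Gain.* For $P\in\mathcal P_s$, (9) gives $\Lambda_t\lesssim np^{-2s/d}\le R$. Hence $\bar w_t\asymp w_*$ and $\bar w_t(1+\Lambda_t/p)\lesssim c_1$. For small $c_1$, (1) gives a gain $\gtrsim w_*$. This proves Proposition 4.2.

It remains to compare $w_*$ with the rate in Theorem 3.1. The first entry of the minimum defining $w_*$ has order $\min\{1,p^{1+2s/d}/n\}$. If $\rho\ge R/2$, the second entry has the order of term (II). If $\rho<R/2$, then $p/R$ is at least half of the first entry. In both cases, $w_*$ is at least a constant times the stated rate. The reverse bound on $\Gamma_\varepsilon$ follows from Propositions 3.2 and 3.3, since $P^0\in\mathcal P_s$ and gains never exceed 1. ∎
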